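# Removing Lists from Constrained Horn Clauses Without False Positives: A Treewidth Criterion for Polymorphic Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fold/unfold and differential replacement rules of De Angelis, Fioravanti, Pettorossi, and Proietti remove Algebraic Data Types (ADTs) from Constrained Horn Clauses (CHCs), but they may turn a satisfiable set of clauses into an unsatisfiable one. We ask for which functions these *false positives* can be avoided. We consider polymorphic functions from lists to lists, and contracts that relate a catamorphism of the input to a catamorphism of the output, with arbitrary computable steps. A transformation may use auxiliary functions that inspect list elements only by equality tests, and it applies functionality and totality only to declared inputs and outputs. In this setting we prove that false positives can be avoided for all contracts of a function if and only if its origin graphs have bounded treewidth. The answer thus depends on the function alone, and not on the program that computes it. We also prove that differential replacement is indispensable: without it, no removal of ADTs can establish that naive reversal preserves length.

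## 1 Introduction

Many properties of functional programs can be expressed as the satisfiability of a set of *Constrained Horn Clauses* (CHCs) [2]. CHC solvers handle integers and booleans much better than *Algebraic Data Types* (ADTs) such as lists. For this reason De Angelis, Fioravanti, Pettorossi, and Proietti [6, 7] remove the ADTs before calling a solver. They use the fold/unfold rules together with *differential replacement*, a rule that introduces *difference predicates* where an inductive proof would use lemmas.

If the transformed clauses are satisfiable, so are the given ones. The converse may fail, and then the transformation has produced a *false positive*. A false positive may be due to a poor choice of definitions. It may also be that every way of applying the rules produces one. Existing results give conditions under which a particular transformation has no false positives [8], but they do not say when such a transformation exists.

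We settle this question for polymorphic list functions and for contracts expressed by catamorphisms with computable steps. We allow any library of auxiliary functions that inspect elements only by equality tests, and we apply the rules according to the declared inputs and outputs of the predicates. The deciding object is the *origin graph*, which joins each position of the output list to the input position it was copied from. We obtain three results.

1. If the origin graphs of a function have bounded treewidth, then one library suffices to remove the ADTs from all its contracts without false positives. This holds for every polymorphic program that computes the function.

2. If the treewidth is unbounded, then there is a valid contract for which every removal of ADTs gives a false positive, whatever library and strategy are used.

3. Without differential replacement, the first result fails for naive reversal. In particular, the motivating example of [7], which is shown there to defeat one fold/unfold algorithm, defeats every strategy that uses only the other rules.

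Section 2 illustrates the problem. Sections 3 and 4 define the setting and state the characterization. Section 5 constructs the transformation for bounded treewidth, and Section 6 presents the two impossibility results. Section 7 discusses related work. The proofs are in the Appendix.

## 2 A Motivating Example

Consider naive reversal and the alternating sum of a list. In an atom, a semicolon separates inputs from outputs.

```
append([],Y;Y).     append([A|X],Y;[A|Z]) :- append(X,Y;Z).
rev([];[]).         rev([A|X];Y) :- rev(X;R), append(R,[A];Y).
alt([];N) :- N=0.   alt([A|X];N1) :- N1=A-N, alt(X;N).

false :- M=0, N\=0, alt(X;M), rev(X;Y), alt(Y;N).
```

These clauses are satisfiable, since reversal changes at most the sign of the alternating sum. Let us treat `alt` as the length function is treated in [7]. We obtain

```
false :- M=0, N\=0, new(M,N).
new(M,N) :- M=0, N=0.
new(M1,N1) :- M1=A-M, new(M,N), diff(N,A,N1).
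diff(N,A,N1) :- append(R,[A];Y), alt(Y;N1), alt(R;N).
```

The difference predicate holds exactly when `N1=N+A` or `N1=N-A`. Hence we can derive `new(1,1)` and then `new(0,2)`, which is a false positive.

The problem does have a faithful formulation without lists:

```
false :- M=0, N\=0, K=0, w(M,K,N).
w(M,K,N) :- M=0, N=K.
w(M1,K,N) :- M1=A-M, K1=A-K, w(M,K1,N).
```

These clauses traverse the input forwards and the output backwards, so each element is met on both sides at once. Nothing about `alt` is used. What matters is that the two lists, with corresponding elements joined, form a ladder.

Now change the recursive clause of `rev` so that it concatenates all suffixes of the input:

```
tails([];[]).     tails([A|X];Y) :- tails(X;R), append([A|X],R;Y).
```

The corresponding graphs contain arbitrarily large complete bipartite minors. We will see that, as a consequence, `tails` has a valid contract that no removal of ADTs in our setting can establish.

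## 3 Constrained Horn Clauses and Polymorphic List Functions

A *clause* has the form $H \leftarrow c, B$. Here $H$ is an atom or *false*, $c$ is a quantifier-free constraint over linear integer arithmetic and booleans, and $B$ is a conjunction of atoms. A clause with head *false* is a *goal*, and the others are *definite*. A set of clauses is *satisfiable* if it has a model, which need not be definable by constraints. We write $M(P)$ for the least model of the definite clauses of $P$.

Integers and booleans are the *basic types*. A predicate, atom, or clause is *basic* if all its arguments have basic types. List elements are integers. A single letter may stand for a tuple.

A *functional program* is a finite set of definite clauses in which every predicate has declared inputs and outputs, and denotes a total function in the least model. Every total computable function on basic values is computed by a functional program with basic clauses.

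**Polymorphism.** Some integer argument positions of predicates and constructors are declared to be *element positions*. The head of a list is one of them. A functional program is *polymorphic* if, in each clause:

- every element position holds a variable, called an *element variable*;
- element variables occur only in element positions and in conjuncts $A=B$ of the constraint, where $A$ and $B$ are both element variables.

Such a program may use any ADTs, any recursion, and any arithmetic on the other integers.

A *library* for a polymorphic program $\Pi$ is a set $\Lambda$ of clauses for further predicates such that $\Pi\cup\Lambda$ is a functional program. It obeys the same restrictions, except that conjuncts $A\neq B$ and $A=0$ on element variables are also allowed. We exclude arithmetic on elements because it would let a library pack a whole list into one integer.

For $\chi:\mathbb Z\to\mathbb Z$, let $\chi v$ be the result of applying $\chi$ at all element positions of $v$. The definitions immediately give the following form of parametricity [17].

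**(Par)** Every $\chi$ maps a ground instance of a clause of $\Pi$ with a true constraint to another such instance. The same holds for $\Pi\cup\Lambda$ if $\chi$ is a permutation that fixes $0$.

Let $f$ be a function from lists to lists defined in $\Pi$, and write $f([1,\dots,n])=[\sigma_n(1),\dots,\sigma_n(m(n))]$. By (Par), $f(\chi x)=\chi f(x)$ for all $\chi$. It follows that $1\le\sigma_n(j)\le n$ and

$$f([x_1,\dots,x_n])=[x_{\sigma_n(1)},\dots,x_{\sigma_n(m(n))}].$$

Both $m$ and $\sigma$ are computable. We omit $n$ when it is clear.

**Origin graphs.** The *origin graph* $\Gamma_n$ of $f$ (cf. [3]) consists of a path $\mathit{in}_1,\dots,\mathit{in}_n$, a path $\mathit{out}_1,\dots,\mathit{out}_m$, and an edge between $\mathit{out}_j$ and $\mathit{in}_{\sigma(j)}$ for each $j$.

A *tree decomposition* of a graph labels the nodes of a tree with sets of vertices, called *bags*. Every edge must lie within a bag, and the bags containing any given vertex must form a nonempty subtree. The *treewidth* is the least $w$ for which there is a decomposition with bags of size at most $w+1$. We say that $f$ has *bounded width* if the treewidth of $\Gamma_n$ is bounded independently of $n$.

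Let $\mathit{odd}(x)$ and $\mathit{even}(x)$ be the sublists of $x$ at odd and at even positions. Let $\mathit{mix}(x)=x$ if $|x|\le1$, and $\mathit{mix}(x)=\mathit{append}(\mathit{mix}(\mathit{odd}(x)),\mathit{mix}(\mathit{even}(x)))$ otherwise. This function only permutes its input.

**Proposition 1.** *(a) If every output of $f$ splits into at most $c$ intervals on each of which $\sigma_n$ is monotone, then every $\Gamma_n$ has treewidth at most $2c$. In particular, rev has bounded width. (b) The functions tails and mix have unbounded width. (c) Bounded width is not preserved by composition.*

**Contracts.** A *catamorphism* $g$ is defined by two clauses

$$g([\,];M)\leftarrow M=g_0 \qquad\qquad g([A|X];M')\leftarrow g(X;M),\ s_g(A,M;M').$$

Here $M$ is a tuple of basic variables. The *step* $s_g$ is a total function, given by a constraint or by a basic functional program, and it may inspect $A$ freely. A *contract* for $f$ consists of two catamorphisms $g$ and $h$, the programs for their steps, and a goal

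$$\mathit{false}\leftarrow c(M,N),\ g(X;M),\ f(X;Y),\ h(Y;N).$$

The catamorphisms and steps share no predicate with $\Pi\cup\Lambda$. The contract is *valid* if its clauses, together with $\Pi$, are satisfiable.

## 4 Transformation Rules and ADT Removal

We recall the rules of [7]. A transformation sequence $P_0\Rightarrow\dots\Rightarrow P_z$ starts from the set $P_0$ made of $\Pi$, a library, and a contract. Predicates of $P_0$ are *old*, and the others are *new*. A *level mapping* $\ell$ assigns natural numbers to predicates so that no body atom of $P_0$ has a higher level than the head of its clause. It may be chosen freely.

The notation $F(X;Y)$ stands for a *total, functional conjunction* with inputs $X$ and outputs $Y$. This is a sequence of old atoms whose outputs are distinct variables, none of which occurs in the inputs of the same atom or of an earlier one. Below, $R(V;W)$ is also such a conjunction.

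**(R1) Definition.** Add a clause $\mathit{newp}(Z)\leftarrow c,B$, where $\mathit{newp}$ is fresh, $B$ consists of old atoms, and $Z$ consists of variables of the body. The level of $\mathit{newp}$ is the highest level in $B$.

**(R2) Unfolding.** Replace a clause by its resolvents with the clauses of $P_0$ on one old body atom, omitting those with an unsatisfiable constraint.

**(R3) Folding.** Let $K\leftarrow d,B$ be an earlier definition. If $c$ entails $d\vartheta$ and $\ell(H)\ge\ell(K)$, replace $H\leftarrow c,B\vartheta,G$ by $H\leftarrow c,K\vartheta,G$.

**(R4) Clause deletion.** Delete a clause with an unsatisfiable constraint.

**(R5) Functionality.** In a body, replace $F(X;Y),F(X;Z)$ by $Y=Z,F(X;Y)$.

**(R6) Totality.** Delete $F(X;Y)$ from a body if $Y$ occurs nowhere else in the clause.

**(R7) Differential replacement.** Let $\mathit{diff}(Z)\leftarrow d,F(X;Y),R(V;W)$ be an earlier definition. Replace $H\leftarrow c,F(X;Y),G$ by $H\leftarrow c,R(V;W),\mathit{diff}(Z),G$, provided that $W$ is fresh for the clause, $c$ entails $d$, and $\ell(H)>\ell(\mathit{diff})$.

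The level of *false* is above all others. Equations between basic terms that unification cannot solve are added to the constraint, and equations between ADT variables are applied as substitutions.

Note that we use totality and functionality only for old predicates with their declared inputs and outputs. This is the case in which, as observed in [7], these properties need no proof. For an arbitrary new predicate, proving functionality can be as hard as proving the contract.

Sequences must satisfy the following condition.

**(U)** Every definition used for folding is, at some step, unfolded on an atom that has the same level as its head.

**Theorem 1 (Soundness [7, Theorem 1 and Appendix]).** *If (U) holds, then $M(P_0)\subseteq M(P_z)$, and the satisfiability of $P_z$ implies that of $P_0$.*

The *result* of a sequence is the least subset of $P_z$ that contains the goals of $P_z$ and all its clauses for predicates occurring in the subset. The result is satisfiable if and only if $P_z$ is, since the remaining predicates can be interpreted as always true.

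An *ADT removal* is a sequence that satisfies (U) and has a basic result. One always exists: define $p'\leftarrow p(X)$ for each old $p$, unfold these definitions, and fold every body atom separately. An ADT removal is *lossless* if its result is satisfiable exactly when the contract is valid.

**Theorem 2 (Characterization).** *Let $f$ be a function from lists to lists defined by a polymorphic program. For the libraries, contracts, and rules specified above, the following are equivalent.*

1. *$f$ has bounded width.*
2. *There is a library with which every contract for $f$ has a lossless ADT removal.*
3. *Every valid contract for $f$ has, with some library, an ADT removal whose result is satisfiable.*

Clearly (2) implies (3). Theorem 3 below shows that (1) implies (2), and Theorem 4 shows that (3) implies (1).

## 5 A Lossless Transformation for Functions of Bounded Width

Suppose that every $\Gamma_n$ has treewidth at most $w$. The pairs $(g(x),h(f(x)))$ with $|x|=n$ are the values of $(u_1,v_1)$ in the solutions of the system

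$$E_n:\quad u_{n+1}=g_0,\quad u_i=s_g(a_i,u_{i+1}),\qquad v_{m+1}=h_0,\quad v_j=s_h(a_{\sigma(j)},v_{j+1}),$$

where $1\le i\le n$ and $1\le j\le m$. We derive clauses that solve $E_n$ along a tree decomposition. Difference predicates connect each bag with its children.

**Decompositions.** Take a tree decomposition of $\Gamma_n$ with bags of size at most $w+1$. Replace $\mathit{in}_i$ by the unknowns $a_i,u_i,u_{i+1}$, replace $\mathit{out}_j$ by $a_{\sigma(j)},v_j,v_{j+1}$, and add $u_1,v_1$ to every bag. Each equation now lies within a bag. The bags containing an unknown still form a subtree, because the vertices that contribute it are connected in $\Gamma_n$.

We may assume that the tree is rooted and that every node has zero or two children. We write each bag, with repetitions, as a tuple of $\kappa=3w+5$ unknowns beginning with $u_1,v_1$. The tuple of their subscripts is the *index* of the node. Exhaustive search computes such a tree $\mathcal T_n$ from $n$. We name the nodes of all these trees effectively by distinct integers.

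**The library.** It contains the following predicates, all with fresh names.

- $\mathit{len}$ computes the length of a list, and $\mathit{hd}$ its head, with $\mathit{hd}([\,])=0$.

- $\mathit{from}$ computes the suffix that starts at a given position:

  ```
  from([],I;[]).
  from([A|X],I;[B|X]) :- I=<1, B=A.
  from([A|X],I;Z) :- I>1, J=I-1, from(X,J;Z).
  ```

- $\mathit{root}(L;T,I)$ returns the root of $\mathcal T_L$ and its index. The predicate $\mathit{kids}(T;B,T_1,I_1,T_2,I_2)$ returns in $B$ whether $T$ is an inner node and, if so, its children and their indices. Both are defined by basic programs, and return default values where nothing is specified.

- $\mathit{walk}$ has no outputs and is true of every integer:

  ```
  walk(T) :- B=false, kids(T;B,T1,I1,T2,I2).
  walk(T) :- B=true, kids(T;B,T1,I1,T2,I2), walk(T1), walk(T2).
  ```

- For each type of $\Pi$, with elements counted as a separate type, $\mathit{code}(\bar a,v;C)$ returns $C=\ulcorner\chi_{\bar a}v\urcorner$. Here $\bar a$ is a tuple of $\kappa$ elements, and $\chi_{\bar a}(e)$ is the first position of $e$ in $\bar a$, or $0$ if there is none. The numbering $\ulcorner\cdot\urcorner$ is injective on each type and is computed bottom-up. On basic types, $\mathit{code}$ has basic clauses. On an ADT it has one clause per constructor, which codes the arguments and combines their numbers by a basic predicate.

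The predicates of $\Pi$ get level 1, $\mathit{walk}$ gets level 2, and all other old predicates get level 0.

**The derivation.** For $I=(J_1,\dots,J_\kappa)$, let $\mathit{View}(X,I;L,W)$ be the conjunction of $\mathit{len}(X;L)$ and, for $l=1,\dots,\kappa$, of

$$\begin{aligned}&\mathit{from}(X,J_l;Z_l),\ \mathit{hd}(Z_l;A_l),\qquad \mathit{from}(X,J_l;Z'_l),\ g(Z'_l;U_l),\\ &f(X;Y_l),\ \mathit{from}(Y_l,J_l;Z''_l),\ h(Z''_l;V_l).\end{aligned}$$

The tuple $W$ collects the triples $(A_l,U_l,V_l)$. List variables other than $X$ are fresh in each copy of a view. We introduce the following definitions, where dots stand for all basic variables of the body.

```
bag(T,I,L,W) :- walk(T), View(X,I;L,W).
size(L)      :- len(X;L).
diff0(...)   :- g(X;M), f(X;Y), h(Y;N),
                len(X;L0), root(L0;T,I), walk(T), View(X,I;L,W).
diff1(...)   :- View(X,I;L,W),
                len(X;L1).
diff2(...)   :- View(X,I;L,W),
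                View(X,I1;L1,W1), View(X,I2;L2,W2).
```

In each difference predicate, the first line is the conjunction $F$ of Rule R7 and the second line is $R$.

We apply R7 to the goal with $\mathit{diff0}$. We unfold the definition of $\mathit{bag}$ on $\mathit{walk}$, as (U) requires, and apply R7 to the two resulting clauses with $\mathit{diff1}$ and $\mathit{diff2}$. This is allowed because these two predicates have level 1 and $\mathit{bag}$ has level 2. After folding we have:

```
C0. false :- c(M,N), diff0(...), bag(T,I,L,W).
C1. bag(T,I,L,W) :- B=false, kids(T;B,T1,I1,T2,I2), diff1(...), size(L1).
C2. bag(T,I,L,W) :- B=true, kids(T;B,T1,I1,T2,I2), diff2(...),
                    bag(T1,I1,L1,W1), bag(T2,I2,L2,W2).
```

One unfolding and one folding make $\mathit{size}$ basic. The difference predicates need to follow only $\kappa$ elements through $\Pi$, and the Appendix uses $\mathit{code}$ to make them basic too.

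**Theorem 3.** *Given a polymorphic program for $f$ and a bound on the treewidth of its origin graphs, one can construct a library with which every contract for $f$ has a lossless ADT removal. The removal never unfolds the steps of the catamorphisms.*

## 6 Unavoidable False Positives

For the converse, we place a system of parity equations in the style of Tseitin [16] on the origin graphs. Each input element carries one bit for each of its copies in the output. The catamorphism $g$ adds these bits in input order, and $h$ adds them in output order.

For every $n$ with $m=m(n)\ge1$, we effectively choose integers

- $e(n,i,b)$, for $1\le i\le n$ and every bit vector $b=(b_j)_{j\in\sigma_n^{-1}(i)}$;
- $u(n,i,t)$ and $v(n,j,t)$, for $2\le i\le n$, $2\le j\le m$, and $t\in\{0,1\}$.

All these integers are distinct, greater than 3, and effectively recognizable. We also put $u(n,1,t)=v(n,1,t)=t$ and $u(n,n+1,0)=v(n,m+1,0)=2$. Let $g_0=h_0=2$ and, adding bits modulo 2, let

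$$\begin{aligned}s_g\big(e(n,i,b),\,u(n,i+1,t)\big)&=u\big(n,i,\,t+\textstyle\sum_j b_j\big)&&(1\le i\le n),\\ s_h\big(e(n,\sigma_n(j),b),\,v(n,j+1,t)\big)&=v(n,j,\,t+b_j)&&(1\le j\le m).\end{aligned}$$

On all other arguments both steps return 3. The *parity contract* of $f$ has the goal

$$\mathit{false}\leftarrow M=0,\ N=1,\ g(X;M),\ f(X;Y),\ h(Y;N).$$

This contract is valid. Indeed, if $g(x)=0$, then $x=[e(n,1,b^1),\dots,e(n,n,b^n)]$ for some $n$, and the sum of all its bits is 0. The computation of $h(f(x))$ adds each of these bits once, so it also returns 0.

**Theorem 4.** *Let $f$ be a polymorphic list function of unbounded width. For every library and every level mapping, every ADT removal for the parity contract of $f$ has an unsatisfiable result.*

The transformation may unfold the steps, use arbitrary constraints in definitions, and build new lists from computed integers.

Our last result shows that Theorem 3 depends on difference predicates. Let `append` and `rev` be as in Section 2, and consider

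```
len([];N) :- N=0.     len([A|X];N1) :- N1=N+1, len(X;N).

G1. false :- M\=N, len(X;M), rev(X;Y), len(Y;N).
G2. false :- N2\=N0+N1, append(Xs,Ys;Zs), rev(Zs;Rs),
             len(Xs;N0), len(Ys;N1), len(Rs;N2).
```

Goal G1 is a valid contract for a function of bounded width. Goal G2 is the motivating example of [7].

**Theorem 5.** *For each of G1 and G2, with any library and level mapping, every ADT removal that uses only Rules R1–R6 has an unsatisfiable result.*

## 7 Related Work and Conclusions

The rules, their soundness, and an example of a false positive come from [7]. The journal version [8] gives sufficient conditions for a particular sequence to preserve satisfiability in both directions. De Angelis et al. [9] remove ADTs from catamorphism-based contracts by an algorithm that always terminates but may produce false positives. Katsura et al. [12] refine a catamorphic abstraction when a false positive appears. Lemma 2 below adapts the abstraction used in these two works, and the range predicates in Lemma 1 correspond to the admissibility predicates of [12]. To our knowledge, no necessary and sufficient condition for the existence of a lossless removal was known.

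Origin graphs come from the theory of transducers [3]. Faella and Parlato [10] use tree-shaped encodings of executions to reduce the verification of heap programs to CHCs.

Theorem 2 has a close relative in constraint satisfaction. There, local consistency is complete for the structures whose cores have suitably bounded treewidth [5], and only for those, as shown by Atserias, Bulatov, and Dalmau [1]. We borrow the plan of their lower bound, which combines parity equations with graph searching [13]. Moving a parity defect by local symmetries is the technique of Cai, Fürer, and Immerman [4]. These results do not apply directly here, because one variable of a definition can denote an entire list, and Rule R7 can start new computations on it. Lemma 4 provides the link. Its measure follows the correctness proof of Tamaki and Sato [15].

Other limitations of transformation and induction are known. Zhu [18] bounds the gain in efficiency obtainable by folding and unfolding. Hetzl and Vierling [11] prove unprovability results for quantifier-free induction on lists, and Sun et al. [14] give a list equation that needs lemmas in their proof system. Theorem 5 differs in that it allows an arbitrary satisfiability argument for the final integer clauses.

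Our results concern the information that ADT removal can preserve, and they have three limits. The models obtained in Theorem 3 need not be definable in linear arithmetic, so a solver may fail to find them. The steps of the parity contract are computable, but we do not claim that they are linear. Finally, Theorem 4 does not cover auxiliary functions that do arithmetic on elements, such as those synthesized in [12]. It would be interesting to know whether treewidth remains the criterion when both contracts and auxiliary catamorphisms have linear steps.

## 8 Appendix

### 8.1 Proof of Proposition 1

(a) Orient each interval so that the origins are nondecreasing, and put a pointer on its first vertex. For $i=1,\dots,n$, keep $\mathit{in}_i$ and the pointed vertices in the current bag. Advance each pointer while its vertex has origin $i$ and is not the last of its interval. Advancing a pointer, or $i$, needs one extra vertex, so the bags have size at most $c+2$. To cover the edges between intervals, add one end of each to all bags. The size is then at most $2c+1$.

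(b) Treewidth does not increase under minors, and $K_{t,t}$ has treewidth $t$. For *tails* and $n=2t$, each of the first $t$ suffixes in the output contains copies of the last $t$ input elements. Contracting these suffixes gives $K_{t,t}$.

For *mix* and $n=4^t$, number the positions from 0. Then $\sigma_n$ reverses the $2t$ binary digits of a position. Cut each path into $2^t$ equal intervals. The input interval of an element is given by its first $t$ digits, and its output interval by its last $t$ digits. Contracting the intervals gives $K_{2^t,2^t}$.

(c) Let $f_1(x)$ be $x$ followed by its left rotation by $\lfloor\sqrt{|x|}\rfloor$ places. Let $f_2$ be the inverse of $x\mapsto\mathit{append}(\mathit{odd}(x),\mathit{even}(x))$. A permutation and its inverse have isomorphic origin graphs, so both functions have bounded width by (a).

For $|x|=t^2$, the list $f_2(f_1(x))$ has $x_i$ next to $x_{i+t}$ for all $i\le t^2-t$. Contracting every output vertex into its origin yields a graph containing the $t\times t$ grid. These grids have unbounded treewidth. ∎

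### 8.2 Proof of Theorem 3

We complete the derivation and build an interpretation $\mathbb I$ that satisfies all definite clauses of the result. Old predicates have their meaning in $M(P_0)$. A new predicate has the meaning given by its definition, unless we specify another one. The head of every definition below lists all basic variables of its body, except in the definitions of $p^*$ in Lemma 2.

A *reading* of a list variable $X$ is one of the following:

- an atom that applies $\mathit{len}$, $\mathit{hd}$, $g$, $h$, or $\mathit{code}$ to $X$;
- an atom $\mathit{from}(X,J;Z)$ together with such an atom applied to $Z$, where $Z$ occurs nowhere else.

**Lemma 1.** *Let $D$ be a definition, not used for folding, whose body is either (a) a conjunction of readings of one variable, or (b) a total, functional conjunction of code atoms with the same first argument $\bar A$. Then $D$ can be transformed, respecting (U), into basic clauses that are true in $\mathbb I$.*

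*Proof.* All levels involved are 0. Unfolding and R5 preserve truth in $\mathbb I$. So does folding, when the ADT variables of the definition are matched with distinct variables that occur nowhere else in the clause. All foldings below are of this kind.

(a) Consider the conjunctions of readings of $X$ that have at most as many readings as $D$ and have distinct variables as basic arguments. There are finitely many up to renaming. Introduce a definition for each, and fold $D$ with the appropriate one.

In each auxiliary definition, unfold every atom applied to $X$. This instantiates $X$ to $[\,]$ or to $[A|X']$. Whenever the unfolding of $\mathit{from}$ instantiates its output $Z$ to a constructor term, also unfold the atom applied to $Z$. Each reading leaves constraints, basic atoms, and at most one reading of $X'$. Fold the remaining readings together, if there are any.

(b) For each ADT, define $\mathit{range}(\bar A,C)\leftarrow\mathit{code}(\bar A,V;C)$. Unfold these definitions once and fold each non-basic atom with a range predicate.

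In $D$, unfold the code atoms applied to constructor terms until none remains. Use R5 to leave one atom for each ADT variable, and fold these atoms with range predicates. ∎

For each predicate $p$ of $\Pi$, define

$$p^*(\bar A,\bar C)\leftarrow p(\bar X),\ \mathit{code}(\bar A,\bar X;\bar C),$$

with one code atom for each argument of $p$. Let $p^*(\bar a,\bar c)$ hold in $\mathbb I$ if and only if $\bar c=\ulcorner\bar v\urcorner$ for some $\bar v$ such that $p(\bar v)$ is true.

**Lemma 2.** *These definitions can be transformed, respecting (U), into basic clauses that are true in $\mathbb I$.*

*Proof.* Unfold the definition of $p^*$ on $p$, which has level 1. A clause $p(\bar t)\leftarrow c,q_1(\bar t_1),\dots,q_s(\bar t_s)$ of $\Pi$ yields

$$p^*(\bar A,\bar C)\leftarrow c,\ q_1(\bar t_1),\dots,q_s(\bar t_s),\ \mathit{code}(\bar A,\bar t;\bar C).$$

Apply R7 to replace the code atoms by $\mathit{code}(\bar A,\bar t_1;\bar C_1),\dots,\mathit{code}(\bar A,\bar t_s;\bar C_s)$. The difference predicate $d$ has level 0 and is covered by Lemma 1(b). Folding gives

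$$p^*(\bar A,\bar C)\leftarrow c,\ d(\dots),\ q_1^*(\bar A,\bar C_1),\dots,q_s^*(\bar A,\bar C_s).$$

If $s=0$, apply the steps of Lemma 1(b) to the clause itself instead.

Suppose that the body holds for given values of the basic variables, and let $\chi=\chi_{\bar A}$. By the meaning of $d$, or of the range predicates if $s=0$, these values extend to a valuation $\nu$ with $\bar C=\ulcorner\chi\nu\bar t\urcorner$ and $\bar C_l=\ulcorner\chi\nu\bar t_l\urcorner$ for all $l$. The numbering is injective, so every $q_l(\chi\nu\bar t_l)$ is true. Since $\nu$ satisfies $c$, (Par) shows that $p(\chi\nu\bar t)$ is true. Hence the head holds. ∎

The body of each of $\mathit{diff0}$, $\mathit{diff1}$, and $\mathit{diff2}$ consists of basic atoms, readings of $X$, atoms $f(X;Y_l)$, and readings of their outputs. Let $\bar A=(A_1,\dots,A_\kappa)$ be taken from its first view. Let the predicate hold in $\mathbb I$ if and only if there are lists $x$ and $y$ such that:

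- (i) the basic atoms and the readings hold, with $x$ for $X$ and $y$ for every output of $f$;
- (ii) $|y|=m(|x|)$, and $y_j=x_{\sigma(j)}$ whenever $x_{\sigma(j)}$ occurs in $\bar A$.

**Lemma 3.** *These three definitions can be transformed, respecting (U), into basic clauses that are true in $\mathbb I$.*

*Proof.* Merge the atoms for $f$ into one atom $f(X;Y)$ by R5. By R7, replace the readings of $X$ by $\mathit{code}(\bar A,X;C_1)$, and then the readings of $Y$ by $\mathit{code}(\bar A,Y;C_2)$. The two new difference predicates have level 0, which is below that of the head, and they are covered by Lemma 1(a). Fold $f(X;Y)$ and the two code atoms into $f^*(\bar A,C_1,C_2)$.

If the resulting body holds, the two difference predicates supply lists $x$ and $y$ satisfying (i). The atom for $f^*$ gives $f(\chi_{\bar A}x)=\chi_{\bar A}y$. Thus $|y|=m(|x|)$ and $\chi_{\bar A}(y_j)=\chi_{\bar A}(x_{\sigma(j)})$. A nonzero value of $\chi_{\bar A}$ has only one preimage, so (ii) follows. ∎

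We now have an ADT removal, and it remains to check C0–C2.

When $I$ is the index of a node $T$, the tuple $W$ *displays* a value for the $l$-th unknown of its bag. This value is $A_l$, $U_l$, or $V_l$, according to whether that unknown is an $a$, a $u$, or a $v$. Let $\mathit{bag}(T,I,L,W)$ mean the following in $\mathbb I$:

> If $T$ is a node of $\mathcal T_L$ with index $I$, then the displayed values extend to an assignment that satisfies every equation of $E_L$ lying within a bag of the subtree rooted at $T$.

Suppose that the body of C2 holds and that $T$ is a node of $\mathcal T_L$ with index $I$. Take $x$ and $y$ from $\mathit{diff2}$. Then $L=L_1=L_2=|x|$. Let $\alpha$ be the assignment

$$a_i\mapsto x_i,\qquad u_i\mapsto g(\mathit{from}(x,i)),\qquad v_j\mapsto h(\mathit{from}(y,j)).$$

It agrees with the values displayed by $W$, $W_1$, and $W_2$. It satisfies the equations for the $u_i$ and for $v_{m+1}$. By (ii), it also satisfies the equation for $v_j$ whenever $a_{\sigma(j)}$ is in the bag of $T$. Hence it satisfies all equations within that bag.

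The two $\mathit{bag}$ atoms give assignments for the two subtrees, which agree with $\alpha$ on the bags of $T_1$ and $T_2$. An unknown that occurs both inside and outside the subtree of a child belongs to the bags of that child and of $T$. Therefore these two assignments and the restriction of $\alpha$ to the bag of $T$ are compatible. Their union proves the head of C2. Clause C1 is the same argument without children.

Finally, suppose that the body of C0 holds. By the meaning of $\mathit{diff0}$, we have $L_0=L$, the node $T$ is the root of $\mathcal T_L$, and $I$ is its index. The values displayed for $u_1$ and $v_1$ are $M$ and $N$. The $\mathit{bag}$ atom then gives a solution of $E_L$ with $u_1=M$ and $v_1=N$. Its list $[a_1,\dots,a_L]$ violates the contract.

Thus $\mathbb I$ is a model of the result whenever the contract is valid. The converse is Theorem 1. ∎

### 8.3 Refuting the result of a transformation

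Fix an ADT removal $P_0\Rightarrow\dots\Rightarrow P_z$. We refute its result by following a fictitious counterexample through the sequence.

A *world* interprets every old predicate as a total function of its inputs, and gives basic old predicates their meaning in $M(P_0)$. It also assigns an ordinal *rank* to each true ground atom. A *justification* of such an atom is a ground instance of a clause of $P_0$ that has the atom as its head, a true constraint, and true body atoms of smaller rank. The *standard world* is $M(P_0)$, with the least height of a derivation as rank. In it every true atom has a justification.

A *position* is a triple $(C,\nu,\mathbb W)$. Here $C$ is a clause of some $P_i$ whose head is *false* or new, and the valuation $\nu$ makes the constraint and the old atoms of $C$ true in the world $\mathbb W$. Nothing is required of the new atoms.

A *shift* passes to another position on the same clause. It must keep the values of the basic variables and must not increase the rank of any old atom.

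When a step of the sequence rewrites $C$, a position on $C$ has the following *successors*, all in the same world.

- **R2.** Choose a justification of the unfolded atom, if there is one. Together with $\nu$, it determines a position on one of the resolvents.
- **R3.** There is one successor on the folded clause and one on the definition, the latter with valuation $\nu\circ\vartheta$.
- **R5, R6.** The valuation $\nu$ gives a position on the derived clause. For R5 this holds because predicates are functions in $\mathbb W$.
- **R7.** Extend $\nu$ by evaluating $R(V;W)$ in $\mathbb W$. There is one successor on the derived clause and one on the definition of $\mathit{diff}$.

Variables left undetermined receive arbitrary values. Rule R4 cannot apply, since the constraint is true.

A *strategy* is a set $\mathcal S$ of positions with the following property. For every position in $\mathcal S$ and every step that rewrites its clause, there is a shift, possibly trivial, after which successors exist and can all be chosen in $\mathcal S$.

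**Lemma 4.** *If a strategy contains a position on a goal of $P_0$, then the result is unsatisfiable.*

*Proof.* Otherwise $M(P_z)$ is a model of $P_z$.

The *measure* of a position whose clause has head $H$ is the pair formed by $\ell(H)$ and the multiset of ranks of its old atoms of level $\ell(H)$. We order measures lexicographically, using the multiset order on the second component. This order is well-founded.

No old atom of such a clause has a level above $\ell(H)$. This holds for goals and definitions, and the rules preserve it. Moreover, R7 adds only atoms of lower level. It follows that neither a shift nor the passage to a successor increases the measure. Unfolding an atom of level $\ell(H)$ decreases it.

We prove the following claim by induction on the measure.

> Let $(C,\nu,\mathbb W)\in\mathcal S$. Suppose that $C$ has no new body atoms, and that its head $H$ is *false* or has a predicate occurring in the result. Then $\nu H$ is true in $M(P_z)$.

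Applied to the goal, the claim gives a contradiction.

Follow the sequence from a set containing $C$. Whenever the current clause is rewritten, use the strategy and continue with the successor on the derived clause. We reach a position on a clause $C^*$ of $P_z$. This clause belongs to the result, so it is basic. Basic values never change along the way, so its head instance is still $\nu H$. Its constraint is true. Its old atoms are true in $M(P_0)$, and hence in $M(P_z)$ by Theorem 1.

Each new atom of $C^*$ was inserted along the way by R3 or R7. Its instance is the head instance of a successor in $\mathcal S$ on a definition $D$.

- For R7, this successor has a lower level, and the induction hypothesis applies.
- For R3, its measure is at most the one we started with. By (U), some step unfolds $D$ on an atom of the level of its head. For that step the strategy gives a position with the same head instance, no new body atoms, and a strictly smaller measure. The induction hypothesis applies to it.

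Thus the whole body of this instance of $C^*$ is true in $M(P_z)$, and so is $\nu H$. ∎

In what follows, a *basic argument* is an occurrence of a term of basic type as an argument of a predicate or of an ADT constructor. Let $k$ bound both the number of atoms and the number of basic arguments in every clause of the sequence.

### 8.4 Proof of Theorem 4

Choose $n$ such that $\Gamma_n$ has treewidth at least $2k$. In particular, $m\ge1$. By the theorem of Seymour and Thomas [13], there is a function $\beta$ that assigns to each set $S$ of at most $2k$ vertices a connected component $\beta(S)$ of $\Gamma_n-S$, such that $S\subseteq S'$ implies $\beta(S')\subseteq\beta(S)$.

For this $n$, we say that $e(n,i,b)$ *touches* $\mathit{in}_i$. For $i,j\ge2$, the integer $u(n,i,t)$ touches $\mathit{in}_i$, and $v(n,j,t)$ touches $\mathit{out}_j$. The integers 0 and 1 touch $\mathit{out}_1$. Other values touch nothing. Thus a value touches at most one vertex.

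**Worlds.** For a vertex $r$, obtain $s_g^r$ and $s_h^r$ by adding 1 to the bit computed at $r$. That is, for our fixed $n$ we alter the equation of $s_g$ for $i$ if $r=\mathit{in}_i$, and the equation of $s_h$ for $j$ if $r=\mathit{out}_j$. By construction:

$(*)$ An altered step agrees with the true step whenever neither its first argument nor its result touches $r$.

The world $\mathbb W_r$ is the standard world, except that $g$ and $h$ are computed with the altered steps. The *predicates* $s_g$ and $s_h$ keep their true meaning. An atom for $g$ or $h$ on a list of length $l$ has rank $\omega+l$.

**Symmetries.** To each edge of $\Gamma_n$ we associate a permutation $\pi$ of $\mathbb Z$:

- for $\mathit{in}_{i-1}\mathit{in}_i$, flip $t$ in $u(n,i,t)$;
- for $\mathit{out}_{j-1}\mathit{out}_j$, flip $t$ in $v(n,j,t)$;
- for $\mathit{in}_{\sigma(j)}\mathit{out}_j$, flip $b_j$ in every $e(n,\sigma(j),b)$.

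All other integers, including $0,1,2,3$, are fixed. Thus $\pi$ moves only values that touch an end of the edge, and it does not change the vertex a value touches.

The flipped bit occurs in exactly two of the defining equations, namely those at the ends $r$ and $r'$ of the edge. Also, $\pi$ preserves the set of argument pairs on which a step returns 3. Hence, for all integers $a$ and $q$,

$$s_g^{r'}(\pi a,\pi q)=\pi\, s_g^r(a,q),\qquad s_h^{r'}(\pi a,\pi q)=\pi\, s_h^r(a,q).$$

By composition, these identities also hold for the permutation associated with a path from $r$ to $r'$.

Let such a $\pi$ act on ground atoms as follows. On atoms of $\Pi\cup\Lambda$ it acts at the element positions. On atoms for $g$ and $h$ it acts on the list elements and on the output. It leaves atoms of the step programs unchanged. By (Par) and the identities above, $\pi$ maps true atoms of $\mathbb W_r$ to true atoms of $\mathbb W_{r'}$ of the same rank.

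**Moves.** Let some old atoms be true in $\mathbb W_r$ under $\nu$. Let $S$ contain all vertices touched by the values of their basic arguments, and suppose that $r\in\beta(S)$. Given $S'\supseteq S$ with $|S'|\le2k$, we *move to $S'$* as follows.

Choose $r'\in\beta(S')\subseteq\beta(S)$ and a path from $r$ to $r'$ inside $\beta(S)$. Let $\pi$ be its permutation. Obtain $\nu'$ by applying $\pi$ to the values of the ADT variables and keeping the values of the basic variables.

The path avoids $S$, so $\pi$ fixes the values of all basic arguments of the given atoms. Hence $\nu'A=\pi(\nu A)$ for each of these atoms $A$. They are therefore true in $\mathbb W_{r'}$ under $\nu'$, with unchanged ranks. In particular, a move is a shift.

**The strategy.** Let $S(C,\nu)$ be the set of vertices touched by the values of the basic arguments of the old atoms of $C$. Let $\mathcal S$ consist of the positions $(C,\nu,\mathbb W_r)$ with $r\in\beta(S(C,\nu))$. We check each rule.

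*R3, R5, R6.* No shift is needed. The successors touch subsets of $S(C,\nu)$, so they belong to $\mathcal S$.

*R2.* We first select a clause of $P_0$ and a ground instance of it whose head is the unfolded ground atom. For an atom $g([a|x];q)$, select

$$g([a|x];q)\leftarrow g(x;q'),\ s_g(a,q';q),$$

where $q'$ is the value of $g(x)$ in $\mathbb W_r$. Do likewise for $h$. For any other atom, select a justification, which exists because all other clauses behave as in the standard world.

Let $S'$ be $S(C,\nu)$ together with the vertices touched by the values of the basic arguments of the selected clause. Then $|S'|\le2k$. Move to $S'$, and transport the instance by $\pi$. In the displayed case this means replacing $a,x,q,q'$ by their images.

The transported values touch the same vertices as before, and $r'\notin S'$. By $(*)$, the step atom in the displayed case is now true. So in all cases the transported instance is a justification in $\mathbb W_{r'}$.

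Every basic argument of an old atom of the resolvent is an instance of a basic argument of an old atom of $C$ or of the selected clause. Hence the successor touches a subset of $S'$ and belongs to $\mathcal S$.

*R7.* Give arbitrary values to the fresh input variables of $R$. Starting from $S(C,\nu)$, process the atoms of $R$ in order, making two moves for each.

1. Add the vertices touched by the basic arguments in the inputs of the atom, and move to the enlarged set.
2. Evaluate the atom in the current world. Add the vertices touched by its basic outputs, move again, and replace the ground atom by its image under the permutation of this move.

The second permutation fixes the basic arguments in the inputs. The image is therefore a true instance of the atom, with inputs given by the current valuation. We take its outputs as the values of the output variables. They touch the same vertices as before, and these variables do not occur in $C$.

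All sets used have at most $2k$ vertices, since they come from basic arguments of $C$ and of the definition of $\mathit{diff}$. The moves compose to a shift of the position on $C$. Both successors touch subsets of the final set, so they belong to $\mathcal S$.

**The initial position.** Choose $r\in\beta(\{\mathit{out}_1\})$. Take $x=[e(n,1,b^1),\dots,e(n,n,b^n)]$ whose bits sum to 1 if $r$ is an input vertex, and to 0 otherwise. This is possible since $m\ge1$. In $\mathbb W_r$ we have $g(x)=0$ and $h(f(x))=1$. This gives a position on the goal that touches only $\mathit{out}_1$, so it belongs to $\mathcal S$. Lemma 4 completes the proof. ∎

### 8.5 Proof of Theorem 5

Put $i_0=k+3$ and $n=2k+4$. Write $D_i=[i,i-1,\dots,1]$ and $[d..j]=[d,d+1,\dots,j]$.

Let $\mathbb W'$ differ from the standard world in two ways. First, $\mathit{rev}$ returns the reversed list with an extra 0 in front. Second, if $l$ is the length of the first argument, atoms for $\mathit{append}$ and $\mathit{len}$ have rank $\omega+l$, and atoms for $\mathit{rev}$ have rank $\omega\cdot2+l$. Consider the following true atoms of $\mathbb W'$:

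$$\begin{array}{ll}\mathit{append}(D_i,[\,];D_i),\quad \mathit{len}(D_i;i) & 0\le i\le n,\\ \mathit{rev}(D_i;[0..i]) & i_0\le i\le n,\\ \mathit{append}([d..j-1],[j];[d..j]) & i_0<j\le n,\ \ 0\le d\le j,\\ \mathit{len}([d..n];n-d+1) & 0\le d\le n+1.\end{array}$$

Each of them, except $\mathit{rev}(D_{i_0};[0..i_0])$, has a justification whose body atoms are again in this list.

Let $\mathcal S$ contain all positions in the standard world. Let it also contain the positions in $\mathbb W'$ whose old atoms are in the list and include at most one atom for $\mathit{rev}$. Both goals have a position in $\mathcal S$: take $D_n$ as the input of $\mathit{rev}$ and $[0..n]$ as its output, with `Ys` empty in G2.

To see that $\mathcal S$ is a strategy for R1–R6, only the unfolding of $\mathit{rev}(D_{i_0};[0..i_0])$ needs attention. In that case we first shift to the standard world.

Choose $e$ with $2\le e<i_0$ that is not the value of a basic argument of the clause. Choose $j_0$ with $i_0<j_0\le n$ such that no $\mathit{append}$ atom of the clause has second argument $[j_0]$ under $\nu$. Both choices are possible, since each range has $k+1$ members. Define a map $\delta$ on lists:

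- for $i\ge e$, it deletes $e$ from $D_i$ and adds 0 at the end;
- for $0\le d\le e$ and $i_0\le j<j_0$, it deletes $e$ from $[d..j]$;
- it fixes all other lists.

The first two cases concern decreasing and increasing lists of length at least 2, so they do not overlap.

If $[a|x]$ has the form $D_i$ or $[d..j]$ with $d\ge0$, and $a\ne e$, then $\delta([a|x])=[a|\delta(x)]$. By the choice of $e$, applying $\delta$ to the values of the list variables therefore applies $\delta$ to every list argument of every old atom of the clause. The resulting atoms are true in the standard world:

- The atoms of the first line remain true, because $\delta$ preserves the length of $D_i$.
- The only $\mathit{rev}$ atom becomes true, because $\delta([0..i_0])$ is the reversal of $\delta(D_{i_0})$.
- In the third line $j\ne j_0$, so $e$ is deleted from both $[d..j-1]$ and $[d..j]$, or from neither.
- The atoms of the last line are unchanged, because $n\ge j_0$.

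The basic variables keep their values, and all ranks drop from infinite to finite. This is the required shift, and Lemma 4 completes the proof. ∎
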